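\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Independent Component Analysis\\ with Cellwise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) recovers independent sources from linear mixtures recorded by $d$ sensors. Robust ICA methods guard against outlying rows of the data matrix. But when sensors fail separately, a fraction $1/d$ of outlying cells can contaminate every row. We show that ICA remains possible far beyond that point, and we determine how far. Let an adversary replace a fraction $\eps$ of each column. We construct a method, cellICA, whose average error per source is $O(\eps^{1-\alpha})$ for any fixed $\alpha>0$, independently of the dimension. It uses polynomial time and sample size, and applies to well-conditioned mixtures of non-Gaussian sources with enough moments. No estimator can attain an average error of smaller order than $\eps$. For dense mixing matrices we find two further consequences. Recovery of all sources has its threshold at $\eps=d^{-1/2+o(1)}$, and above this threshold the number of sources lost is $\eps^{2-o(1)}d$.
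\end{abstract}

\section{Introduction}

Independent component analysis (ICA) is the standard statistical model for separating signals that have been mixed linearly (Comon, 1994). It assumes that the vector of $d$ sensor readings has the form
\begin{equation}\label{model}
X=\mu+AS,
\end{equation}
where the \emph{sources} $S_1,\dots,S_d$ are independent and the \emph{mixing matrix} $A$ is nonsingular. From an $n\times d$ data matrix whose rows are independent copies of $X$, one wants an \emph{unmixing matrix} $\widehat W$ close to $A^{-1}$, up to the order and signs of its rows. Classical solutions include JADE (Cardoso and Souloumiac, 1993) and FastICA (Hyv\"arinen and Oja, 1997).

A few outliers can ruin these methods, and several remedies have been developed. Brys, Hubert and Rousseeuw (2005) discard outlying rows before running FastICA, and Chen et al.\ (2013) minimize a robust divergence. The RICA method of Leyder et al.\ (2025) whitens the data with the minimum covariance determinant (MCD) estimator, and then minimizes a robust distance correlation. Its authors point out that outliers rule out perfect recovery, and set the goal of making the resulting bias as small as possible. They prove consistency and study the bias by simulation. Error bounds under adversarial contamination were given by Lai, Rao and Vempala (2016), and Kothari and Steurer (2017) obtained dimension-free bounds in polynomial time.

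All of this work needs most \emph{rows} to be clean. However, a faulty electrode or microphone spoils one \emph{cell} of a row. Such cellwise outliers were formalized by Alqallaf et al.\ (2009). If a fraction $1/d$ of each column is outlying, there may be no clean row left. At the same level every affine equivariant covariance estimator can be made singular (Raymaekers and Rousseeuw, 2023), so already the whitening step of FastICA, JADE and RICA breaks down.

Cellwise robust methods now exist for covariance, regression and principal components. They are reviewed by Hubert, Raymaekers and Rousseeuw (2026), and Liu et al.\ (2021) give information-theoretic bounds for the mean. Chenot, Bobin and Rapin (2015) propose an algorithm that separates sparse sources in the presence of outliers. For ICA we know of no error bound that holds when every row is adversarially contaminated, even for an estimator with unlimited computing time.

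There is a reason to doubt that such a bound exists. Cellwise methods often look at a few columns at a time, so that most of the rows they see are clean. But when every sensor picks up many sources, any few columns are nearly Gaussian. The non-Gaussianity that identifies $A$ is concentrated in projections that combine all the columns, and each value of such a projection is contaminated.

In this paper we show that cellwise robust ICA is nevertheless possible, and we find the exponent of the smallest attainable bias. When a fraction $\eps$ of each column is replaced, the Frobenius distance from $\widehat WA$ to the signed permutation matrices can be made $O(\eps^{1-\alpha}\sqrt d)$ in polynomial time, and it cannot be made smaller than a multiple of $\eps\sqrt d$. So nearly all sources survive a small constant fraction of outlying cells, in any dimension. All of them survive until $\eps$ is about $d^{-1/2}$, when each row may hold about $\sqrt d$ outlying cells.

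Section~\ref{sec:prelim} fixes the setting and recalls two tools, and Section~\ref{sec:method} constructs the estimator. The upper and lower bounds are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:disc} discusses their limitations. The proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ is the operator norm.

\subsection{Cellwise contamination}

The sources have mean 0 and variance 1, and $\kappa_{kj}$ denotes the $k$-th cumulant of $S_j$. We fix an integer $k_0\ge3$ and a positive multiple $q$ of 4, and assume the following.
\begin{itemize}
\item[(A1)] The singular values of $A$ lie in $[1/\Lambda,\Lambda]$.
\item[(A2)] $(\E|S_j|^s)^{1/s}\le K_s$ for all $j$ and all integers $s\le 2k_0q$, where $1\le K_1\le K_2\le\cdots$.
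\item[(A3)] $\max_{3\le k\le k_0}|\kappa_{kj}|\ge\gamma>0$ for all $j$, with at most one exception.
\end{itemize}
A non-Gaussian law with all moments finite has a nonzero cumulant of some order $k\ge3$. So (A3) is a quantitative form of the usual condition that at most one source is Gaussian. The sources may be skewed or discrete, and may have zero excess kurtosis. The estimator knows $\eps$ and the constants above, but not the source distributions.

An \emph{$\eps$-contamination}, for $0<\eps<1/2$, replaces at most $\eps n$ cells in each column by arbitrary values. The positions and values may depend on the model and on the entire clean sample. Outlying rows and missing cells are special cases. We denote the clean rows by $x_1,\dots,x_n$ and the observed rows by $y_1,\dots,y_n$.

We measure the overall error of a nonsingular matrix $\widehat W$ with rows $\widehat w_l^T$, and its error on source $j$, by
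\[
\err(\widehat W,A)=\min_P\|\widehat WA-P\|,\qquad
\delta_j=\min_l\sqrt{1-\operatorname{Corr}(\widehat w_l^TX,S_j)^2}.
\]
Here $P$ ranges over the signed permutation matrices, and $X$ is a new clean observation. Equivalently, $\delta_j$ is the sine of the smallest angle between the $j$-th coordinate axis and a row of $\widehat WA$. Therefore
\begin{equation}\label{deltaerr}
\sum_{j=1}^d\delta_j^2\le\err(\widehat W,A)^2 .
\end{equation}

\subsection{Cumulant tensors}

With $a_j$ the columns of $A$, the cumulant tensor of $X$ of order $k\ge2$ is
\[
T_k=\sum_{j=1}^d\kappa_{kj}\,a_j^{\otimes k},
\]
so that $T_2=AA^T$. For a symmetric tensor $T$ of order $k$, we write $T(v^s)$ for its contraction with $s$ copies of $v$. Thus $T(v^k)$ is a number, $T(v^{k-1})$ a vector and $T(v^{k-2})$ a matrix.

A formula of Good (1975) turns cumulants into moments. Let $\omega=e^{2\pi\mathrm i/k}$, take independent copies $X^{(1)},\dots,X^{(k)}$ of $X$, and put
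\begin{equation}\label{good}
\widetilde X=\sum_{s=1}^k\omega^sX^{(s)}=A\xi,\qquad \xi_j=\sum_{s=1}^k\omega^sS_j^{(s)} .
\end{equation}
The $\xi_j$ are independent. The joint cumulant of $b$ copies of $\xi_j$ equals $\kappa_{bj}\sum_s\omega^{sb}$, which is $0$ for $1\le b<k$ and $k\kappa_{kj}$ for $b=k$. Hence $\E\widetilde X^{\otimes k}=kT_k$.

\subsection{Sums of squares}

For real polynomials, $f\preceq g$ means that $g-f$ is a sum of squares of polynomials. A \emph{pseudo-expectation} of degree $D$ is a linear functional on the real polynomials of degree at most $D$ that maps $1$ to $1$ and is nonnegative on squares. We extend it to complex coefficients by linearity, and write $|f|^2=(\re f)^2+(\operatorname{Im}f)^2$.

Finding pseudo-expectations subject to linear and sum-of-squares constraints is a semidefinite program. Kothari and Steurer (2017) and Hopkins and Li (2018) introduced such programs, with one Boolean flag per row, for estimation with outlying rows. As is customary there, we work in real arithmetic and count semidefinite programs and eigendecompositions as polynomial-time operations.

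\section{Cellwise robust independent component analysis}\label{sec:method}

The method estimates the cumulant tensors, whitens them, and then extracts the sources.

\subsection{Robust cumulant tensors}

Estimating each entry of $T_k$ separately only guarantees a Frobenius error of about $\eps d^{k/2}$, whereas $\|T_k\|=O(\sqrt d)$. We instead impute the data as a whole. As in the cellMCD of Raymaekers and Rousseeuw (2024), a limited number of cells in each column may be flagged. We require that the imputed data satisfy moment bounds for \emph{all} homogeneous polynomials of degree below $k$.

For $X$ itself such bounds depend on the dimension. For instance, $\|X-\mu\|^2/\sqrt d$ has a coefficient tensor of norm one but a mean of order $\sqrt d$. Centering such polynomials would require the moments that we are trying to estimate. For $\widetilde X$ this problem disappears, because all these polynomials have mean zero whatever the model. This gives one convex constraint that every model satisfies.

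For each $k=2,\dots,k_0$ we split the rows into $N=\lfloor n/k\rfloor$ groups of size $k$, and combine each group as in \eqref{good}. The observed rows yield $\widetilde y_1,\dots,\widetilde y_N\in\mathbb C^d$, and the clean rows would yield $\widetilde x_1,\dots,\widetilde x_N$. These two tables differ in at most $2k\eps N$ cells per column. Put
\[
h_s=2s^2k_0\Lambda K_s,\qquad H=h_{2k_0q}.
\]
We look for pseudo-expectations $\pE_1,\dots,\pE_N$ of degree $2kq$. Their variables are the real and imaginary parts of an imputed row $z\in\mathbb C^d$, and flags $w\in\R^d$. Writing $\pE=N^{-1}\sum_t\pE_t$, the constraints are:
\begin{itemize}
\item[(C1)] $\pE_t$ vanishes on all multiples, of degree at most $2kq$, of $w_i^2-w_i$ and of $(1-w_i)(z_i-\widetilde y_{ti})$, for all $t$ and $i$.
\item[(C2)] $\pE w_i\le2k\eps$ for all $i$.
\item[(C3)] For $1\le a<k$ and even $m\ge2$ with $am\le kq$,
\[
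\pE\,|\ip{p}{z^{\otimes a}}|^m\preceq h_{am}^{am}\,\|p\|^m
\]
as polynomials in the real tensor $p\in(\R^d)^{\otimes a}$.
\end{itemize}
Here $\ip\cdot\cdot$ is bilinear. From any solution we compute the symmetric tensor $\widehat T_k=k^{-1}\re\pE z^{\otimes k}$.

\subsection{cellICA}

We clip the eigenvalues of $\widehat T_2$ to $[\Lambda^{-2},\Lambda^2]$ and call the result $\widehat\Sigma$. The whitening matrix is $V=\widehat\Sigma^{-1/2}$, and the whitened tensors are $M_k=V^{\otimes k}\widehat T_k$ for $3\le k\le k_0$. We whiten the tensors because whitening the data would spread each outlying cell over its row. The cellICA estimator is
\[
\widehat W=\widehat O^TV,
\]
where $\widehat O$ is the orthogonal matrix constructed next.

\subsection{Finding the separating matrix}

Some sources may be unrecoverable, and the $M_k$ may contain false components. We must keep both from damaging the other sources. The procedure uses a small constant $\rho$ and a large constant $C_0$, which depend only on $k_0,\Lambda,\gamma,K_{2k_0}$. For unit vectors let $\dist(u,v)=\min(\|u-v\|,\|u+v\|)$. A \emph{leading} eigenvector is a unit eigenvector whose eigenvalue is largest in absolute value.
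\begin{enumerate}
\item For each $k=3,\dots,k_0$, repeat the following $\lceil d^{C_0}\rceil$ times. Draw a tensor $G$ of order $k-2$ with independent $N(0,1)$ entries. Let $v$ be a leading eigenvector of the matrix $M_k(G)$ obtained by contracting $M_k$ with $G$.
\item Starting from $v$, apply the map $\Phi_k(u)=M_k(u^{k-1})/\|M_k(u^{k-1})\|$ a total of $\lceil\log_2(\rho^{-2}\eps^{-1})\rceil$ times, which gives $v^*$. With $\lambda=M_k(v^k)$, call $v^*$ a \emph{candidate} if it is defined and
\begin{equation}\label{test}
|\lambda|\ge\gamma/2,\qquad\|M_k(v^{k-2})-\lambda vv^T\|_\op\le\rho,\qquad\dist(v^*,v)\le\rho .
\end{equation}
\item Go through all candidates in any order. Keep a candidate if its projection on the span of those kept before has norm at most $\rho$.
\item Collect the kept vectors as columns of a matrix. Replace it by the nearest matrix with orthonormal columns, and complete that to an orthogonal matrix $\widehat O$.
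\end{enumerate}
Step 1 is the Gaussian contraction of Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). Step 2 is the tensor power method (Anandkumar et al., 2014), which for $k=4$ is the FastICA iteration. Those analyses assume that the error is small in a spectral norm. Here it need not be, so we give a separate analysis.

\section{Theoretical analysis}\label{sec:theory}

Our main result bounds the error of cellICA under every contamination.

\begin{theorem}\label{upper}
Assume (A1)--(A3). There is a constant $C$, depending only on $k_0,\Lambda,\gamma$ and $K_{2k_0}$, with the following property. If $n\ge C(dH)^{4k_0q}\eps^{-2}$, then under any $\eps$-contamination cellICA runs in time $(nd)^C$, and with probability at least $0.99$
\[
\err(\widehat W,A)\le C\,H^{2k_0}\,\eps^{1-3/q}\sqrt d .
\]
\end{theorem}

For fixed $q$ the number $H$ is a constant, so the sample size and the time are polynomial in $d$ and $1/\eps$. For subexponential sources, meaning $K_s=O(s)$, we may also take $q=4\lceil\log(1/\eps)\rceil$. The bound then becomes $O(\eps\log^{6k_0}(e/\eps)\sqrt d)$, at quasi-polynomial cost.

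The next result shows that no estimator can do much better. It holds at every mixing matrix and for all sufficiently smooth sources, even when their distributions are known.

\begin{theorem}\label{lower}
Assume (A1), and let each source have an absolutely continuous density $f_j$ with Fisher information $\int (f_j')^2/f_j\le\mathcal I$, where $\mathcal I\ge1$. Let $J$ be a set of $2\ell$ sources, and let $0<\tau\le1/4$ satisfy
\begin{equation}\label{cond}
\tau\,\max_i\Big(\sum_{j\in J}A_{ij}^2\Big)^{1/2}\le\frac{\eps}{12\Lambda\sqrt{\mathcal I}} .
\end{equation}
Then there is an orthogonal matrix $R$ with the following property. For every $n$ and every estimator, under one of the mixing matrices $A$ and $AR$ and a suitable $\eps$-contamination,
\[
\Pr\big(\delta_j\ge\tau\text{ for at least $\ell$ sources }j\big)\ge\tfrac12-de^{-\eps n/6}.
\]
\end{theorem}

Note that $AR$ also satisfies (A1). To compare the theorems, consider sources that meet the assumptions of both for every $q$, fix $\alpha>0$, and let $n$ be as in Theorem~\ref{upper}. Call $A$ \emph{dense} if $\max_{ij}|A_{ij}|=O(d^{-1/2})$. Using \eqref{deltaerr} we obtain three conclusions, with constants free of $d$ and $\eps$.
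\begin{itemize}
\item \emph{Average error.} For cellICA, $(d^{-1}\sum_j\delta_j^2)^{1/2}=O(\eps^{1-\alpha})$. The rows of $A$ have norm at most $\Lambda$, so \eqref{cond} holds with $\ell=\lfloor d/2\rfloor$ and $\tau=\eps/(12\Lambda^2\sqrt{\mathcal I})$. Hence every estimator has a worst-case average error of order at least $\eps$.
\item \emph{Number of lost sources.} For cellICA, $O(\eps^{2-2\alpha}d/\tau^2)$ sources have $\delta_j\ge\tau$. For dense $A$ and $\tau\le1/4$, every estimator can be forced to have $\lfloor\min(d/2,\,c\eps^2d/\tau^2)\rfloor$ such sources, for some $c>0$.
\item \emph{Recovery of all sources.} If $\eps=d^{-1/2-\alpha}$, then cellICA with $q>3+3/(2\alpha)$ achieves $\max_j\delta_j\to0$ as $d\to\infty$. If $A$ is dense and $\eps$ is a large enough multiple of $d^{-1/2}$, then no estimator does.
\end{itemize}

\section{An example}\label{sec:example}

Let $d$ be a power of two, let $A$ be a Hadamard matrix divided by $\sqrt d$, and let the sources be Laplace distributed. We can take $\Lambda=1$, $k_0=4$, $\gamma=3$, $K_s=s$ and $\mathcal I=2$. Each sensor has excess kurtosis $3/d$, so on its own it looks almost Gaussian.

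Call a source \emph{lost} if $\delta_j\ge1/4$. Then \eqref{cond} holds with $\ell=\lfloor\eps^2d/36\rfloor$, and for large $d$ we get the following picture.
\begin{center}
\begin{tabular}{lccc}
\hline
contamination level & clean rows & lost by cellICA & unavoidably lost\\
\hline
$\eps=o(1/d)$ & nearly all & $0$ & $0$\\
$2/d\le\eps\le d^{-1/2-\alpha}$ & possibly none & $0$ & $0$\\
$\eps\ge6/\sqrt d$ & possibly none & $O(\eps^{2-2\alpha}d)$ & at least $\lfloor\eps^2d/36\rfloor$\\
\hline
\end{tabular}
\end{center}
Guarantees that require a majority of clean rows cover only the first of these lines.

\section{Discussion}\label{sec:disc}

Robust ICA does not need a single clean row. We have shown that the smallest attainable average error under cellwise contamination is linear in $\eps$, up to a factor $\eps^{-o(1)}$, and does not grow with the dimension. The level $1/d$ at which casewise methods fail is thus a limit of those methods. For dense mixing, the problem itself first loses a source near $d^{-1/2}$.

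The results have limitations. The constants and the degree of the polynomial cost are large, and we have not implemented cellICA. The estimator is meant to establish what is achievable, and we do not claim that its sample size is optimal. It needs a bounded condition number and, unlike RICA, moment assumptions. A factor $\eps^{-3/q}$, or a power of $\log(1/\eps)$, separates the two theorems. Finally, the results concern the unmixing matrix, so a contaminated row still has to be cleaned before it is unmixed.

Theorem~\ref{lower} does not cover discrete sources, for which a smaller bias may be possible. Another open question is whether a practical method, for instance one that alternates cell imputation with a robust dependence measure, can come close to Theorem~\ref{upper}.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009). Propagation of outliers in multivariate data. \emph{Annals of Statistics} 37, 311--331.

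Anandkumar, A., Ge, R., Hsu, D., Kakade, S.M. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research} 15, 2773--2832.

Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica} 7, 36--44.

Barak, B., Brand\~ao, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}.

Brys, G., Hubert, M. and Rousseeuw, P.J. (2005). A robustification of independent component analysis. \emph{Journal of Chemometrics} 19, 364--375.

Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F} 140, 362--370.

Chen, P., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2013). Robust independent component analysis via minimum $\gamma$-divergence estimation. \emph{IEEE Journal of Selected Topics in Signal Processing} 7, 614--624.

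Chenot, C., Bobin, J. and Rapin, J. (2015). Robust sparse blind source separation. arXiv:1507.02216.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

Good, I.J. (1975). A new formula for cumulants. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 78, 333--337.

Hopkins, S.B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.

Hubert, M., Raymaekers, J. and Rousseeuw, P.J. (2026). Cellwise outliers. arXiv:2604.14182.

Hyv\"arinen, A. and Oja, E. (1997). A fast fixed-point algorithm for independent component analysis. \emph{Neural Computation} 9, 1483--1492.

Kauers, M., O'Donnell, R., Tan, L.-Y. and Zhou, Y. (2014). Hypercontractive inequalities via SOS, and the Frankl--R\"odl graph. \emph{SODA}.

Kothari, P.K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.

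Lai, K.A., Rao, A.B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.

Leyder, S., Raymaekers, J., Rousseeuw, P.J., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.

Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{ICML}. arXiv:2002.04137.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}. arXiv:1610.01980.

Raymaekers, J. and Rousseeuw, P.J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Raymaekers, J. and Rousseeuw, P.J. (2024). The cellwise minimum covariance determinant estimator. \emph{Journal of the American Statistical Association} 119, 2610--2621.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}. arXiv:1706.08672.

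Tropp, J.A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.
\par\endgroup

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the theorems in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{upper}}

Lemmas~\ref{cert} and~\ref{sample} show that the semidefinite program is feasible. Lemmas~\ref{cell}--\ref{white} bound the error of any solution, and Lemmas~\ref{few} and~\ref{local} prepare the analysis of the extraction step.

The letter $C$ denotes constants that depend only on $k_0,\Lambda,\gamma,K_{2k_0}$. We put $\eta=H^{2k_0}\eps^{1-3/q}$, so that $\eta\ge\eps$.

Two facts are used repeatedly. First, if $0\preceq f\preceq g$ and $0\preceq f'\preceq g'$, then $ff'\preceq gg'$. Second, if $u_j$ are the columns of a matrix $U$ and the $g_j$ are tensors of a common order, then
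\begin{equation}\label{bessel}
\Big\|\sum_ju_j\otimes g_j\Big\|^2\le\|U\|_\op^2\sum_j\|g_j\|^2 .
\end{equation}
This is the inequality $\|UG\|\le\|U\|_\op\|G\|$ for the matrix $G$ with rows $g_j$.

The first lemma is a sum-of-squares hypercontractive inequality. Such inequalities for multilinear polynomials go back to Barak et al.\ (2012) and Kauers et al.\ (2014).

\begin{lemma}\label{cert}
For $1\le a<k$ and even $m\ge2$ with $am\le kq$,
\[
\E|\ip p{\widetilde X^{\otimes a}}|^m\preceq(h_{am}/2)^{am}\|p\|^m .
\]
\end{lemma}

\begin{proof}
We have $\ip p{\widetilde X^{\otimes a}}=\ip{p'}{\xi^{\otimes a}}$ with $p'=(A^T)^{\otimes a}p$, and $\|p'\|^2\preceq\Lambda^{2a}\|p\|^2$. It therefore suffices to show that
\[
\E|\ip p{\xi^{\otimes a}}|^m\preceq\big((am)^2kK_{am}\big)^{am}\|p\|^m .
\]
The left side is the mean of a product of $m$ factors, half of them conjugated, each with $a$ index slots. The moment--cumulant formula writes it as a sum over the partitions of the $am$ slots. There are at most $(am)^{am}$ partitions.

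By independence, the cumulant of a block vanishes unless all its slots carry the same index $j$. For a block of size $b$ it is then at most $(bkK_{am})^b$ in modulus. Indeed, a cumulant is an integer combination of products of moments with total absolute coefficient at most $b^b$, and $(\E|\xi_j|^b)^{1/b}\le kK_{am}$. If the block lies inside one factor, then $b<k$ and its slots are either all conjugated or all unconjugated. So its cumulant is zero, as noted after \eqref{good}.

Fix a partition in which every block meets at least two factors. Divide the cumulant of each block by $(amkK_{am})^b$, and absorb it into one factor that meets the block. The contribution of the partition is then $(amkK_{am})^{am}\Psi$, where
\[
\Psi=\sum F_1F_2\cdots F_m .
\]
The sum runs over one index per block. The array $F_s$ is indexed by the blocks that meet factor $s$. Its entries are distinct entries of $p$ times complex numbers of modulus at most one, so $\|F_s\|^2\preceq\|p\|^2$. It remains to show that $\re\Psi\preceq\|p\|^m$.

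Suppose we multiply two arrays $F$ and $F'$ and sum over some of their shared indices. Denote the summed indices by $\sigma$, the other shared indices by $o$, and the unshared ones by $u$ and $v$. Lagrange's identity gives
\[
\sum_{u,v,o}\Big|\sum_\sigma F_{uo\sigma}F'_{vo\sigma}\Big|^2
\preceq\sum_o\Big(\sum_{u,\sigma}|F_{uo\sigma}|^2\Big)\Big(\sum_{v,\sigma}|F'_{vo\sigma}|^2\Big)
\preceq\|F\|^2\|F'\|^2 .
\]
Now multiply $F_1,\dots,F_{m/2}$ in turn, and sum over an index as soon as all the factors that carry it have been used. At that moment the index is shared, because at least two factors carry it. The result is an array $Y$ with $\|Y\|^2\preceq\|p\|^m$. In the same way the other $m/2$ factors give an array $Y'$. Both are indexed by the blocks that meet both halves, and $\Psi=\ip Y{Y'}$. Hence $\re\Psi\preceq(\|Y\|^2+\|Y'\|^2)/2\preceq\|p\|^m$.
\end{proof}

\begin{lemma}\label{sample}
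With probability at least $0.995$, for all $2\le k\le k_0$ and all $a,m$ as in (C3),
\[
\frac1N\sum_t|\ip p{\widetilde x_t^{\otimes a}}|^m\preceq h_{am}^{am}\|p\|^m
\qquad\text{and}\qquad
\Big\|\frac1N\sum_t\widetilde x_t^{\otimes k}-kT_k\Big\|\le\eps .
\]
On this event the constraints (C1)--(C3) are feasible for every $\eps$-contamination.
\end{lemma}

\begin{proof}
Expand the first expression as a sum over $d^{am}$ index tuples. Its coefficients, and the entries of the empirical tensor in the second expression, are sample means of products of at most $kq$ coordinates of $\widetilde X$ or their conjugates. Each coordinate has $L^{2kq}$ norm at most $\sqrt d\,\Lambda kK_{2kq}\le\sqrt dH$. So each sample mean has standard deviation at most $(\sqrt dH)^{kq}/\sqrt N$.

There are at most $k_0^3q\,d^{k_0q}\le Hd^{k_0q}$ such means, and $N\ge n/(2k_0)$. The expected sum of their absolute deviations is thus at most $(dH)^{2k_0q}\sqrt{2k_0/n}\le\eps/200$. By Markov's inequality the sum is at most $\eps$ with probability $0.995$.

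This proves the second claim. A monomial $f$ of degree $m$ in $p$ is a product $uv$ of two monomials of degree $m/2$, so $\pm f\preceq(u^2+v^2)/2\preceq\|p\|^m$. The first claim now follows from Lemma~\ref{cert}, since $(h_{am}/2)^{am}+1\le h_{am}^{am}$.

For feasibility, let $\pE_t$ be evaluation at $z=\widetilde x_t$ and $w_i=1\{\widetilde y_{ti}\ne\widetilde x_{ti}\}$.
\end{proof}

From now on we work on this event and fix any solution of (C1)--(C3). Inside $\pE_t$ we write $x$ for the constant $\widetilde x_t$, and we put $\Delta=z-x$. By Lemma~\ref{sample}, the bounds (C3) hold for $x$ as well as for $z$.

We need three elementary inequalities. All polynomials to which we apply them have degree at most $2kq$. The first is the Cauchy--Schwarz inequality $|\pE fg|^2\le\pE|f|^2\,\pE|g|^2$, which follows from positivity. The second says that for sums of squares $u,v$ and integers $b,c\ge0$,
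\begin{equation}\label{amgm}
u^bv^c\preceq u^{b+c}+v^{b+c}.
\end{equation}
Indeed, the difference is $u^cv^b+(u^b-v^b)(u^c-v^c)$, and the last product is $(u-v)^2$ times a polynomial in $u,v$ with nonnegative coefficients. The third says that for $\nu>0$ and even $s\ge2$,
\begin{equation}\label{thresh}
|\pE f^2g|\le\nu\,\pE|f|^2+\nu^{1-s}\,\pE|f|^2|g|^s .
\end{equation}
To see this, bound the left side by $\frac\nu2\pE|f|^2+\frac\nu2\pE|f|^2|g/\nu|^2$, and note that $|g/\nu|^2\preceq1+|g/\nu|^s$ by \eqref{amgm}.

\begin{lemma}\label{cell}
Let $\eta_1=H^k\eps^{1-2/q}$ and $1\le a<k$. Let $\phi$ be $\ip p{z^{\otimes a}}$ or $\ip p{x^{\otimes a}}$, or the conjugate of either. Then for every column $i$,
\[
|\pE\,\Delta_i\phi|\le C\eta_1\|p\| .
\]
Consequently the matrix $\Gamma=\re\pE\,\Delta\overline\Delta^{\,T}$ satisfies $\|\Gamma\|\le C\eta_1\sqrt d$.
\end{lemma}

\begin{proof}
Let $\|p\|=1$. Inside $\pE_t$ put $b_i=1$ if $\widetilde y_{ti}\ne\widetilde x_{ti}$, and $b_i=w_i$ otherwise. Modulo the constraints (C1) we have $b_i^2=b_i$ and $b_i\Delta_i=\Delta_i$. By (C2), $\pE b_i^2\le4k\eps$.

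From $|\Delta_i|^2\preceq2|z_i|^2+2|x_i|^2$, \eqref{amgm} and (C3) we get $\pE|\Delta_i|^q\le(4H)^q$. Also $\pE|\phi|^q\le H^{aq}$. Since $1-b_i^2=(1-b_i)^2$ modulo (C1), it follows that
\[
\pE\,b_i^2|\Delta_i\phi|^{q/2}\le\pE|\Delta_i\phi|^{q/2}\le\big(\pE|\Delta_i|^q\,\pE|\phi|^q\big)^{1/2}\le(4H^k)^{q/2}.
\]
Apply \eqref{thresh} with $f=b_i$, $g=\Delta_i\phi$, $s=q/2$ and $\nu=4H^k\eps^{-2/q}$. This gives $|\pE\Delta_i\phi|\le(4k+1)\nu\eps\le C\eta_1$. The case $a=1$ shows that each row of $\Gamma$ has norm at most $C\eta_1$.
\end{proof}

The next lemma is the central estimate. It does not bound the Frobenius norm of $\widehat T_k-T_k$. It bounds the error in the $d$ vectors that a power iteration would compute, simultaneously for all bases.

\begin{lemma}\label{key}
We have $\|\widehat T_2-T_2\|\le C\eta\sqrt d$. For $3\le k\le k_0$ we have $\|\widehat T_k(v)\|\le C\|v\|$ for all $v$, and
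\begin{equation}\label{keyeq}
\sum_j\big\|(\widehat T_k-T_k)(u_j^{k-1})\big\|^2\le C\eta^2d
\end{equation}
whenever $u_1,\dots,u_d$ are the columns of a real matrix $U$ with $\|U\|_\op\le1$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and (C3) with $m=2$, we have $|\ip{\widehat T_k}{p\otimes v}|\le h_{2k}^k\|p\|\|v\|$. This bounds $\|\widehat T_k(v)\|$.

In the other claims we may replace $T_k$ by $k^{-1}\re\pE x^{\otimes k}$, because of Lemma~\ref{sample} and \eqref{bessel}. For $k=2$, write $zz^T-xx^T=\Delta z^T+x\Delta^T$. Then apply Lemma~\ref{cell} to the rows of the first term and to the columns of the second.

Let $k\ge3$, and take real vectors $f_j$ with $\sum_j\|f_j\|^2=1$. Put $Z_j=u_j^Tz$, $X_j=u_j^Tx$ and $D_j=Z_j-X_j$. By duality it suffices to bound $|\pE\sum_jQ_j|$ by $C\eta\sqrt d$, where
\begin{align*}
Q_j&=Z_j^{k-1}f_j^Tz-X_j^{k-1}f_j^Tx\\
&=Z_j^{k-1}f_j^T\Delta+(k-1)D_jX_j^{k-2}f_j^Tx+D_j^2\sum_{c=0}^{k-3}(c+1)X_j^cZ_j^{k-3-c}f_j^Tx .
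\end{align*}

\emph{The first two terms.} We regroup their sums over $j$ by data column. They become $\sum_i\Delta_i\ip{p_i}{z^{\otimes(k-1)}}$ and $(k-1)\sum_i\Delta_i\ip{p_i'}{x^{\otimes(k-1)}}$, with
\[
p_i=\sum_j(f_j)_i\,u_j^{\otimes(k-1)},\qquad p_i'=\sum_j(u_j)_i\,u_j^{\otimes(k-2)}\otimes f_j .
\]
By \eqref{bessel} and $\|u_j\|\le1$, both $\sum_i\|p_i\|^2$ and $\sum_i\|p_i'\|^2$ are at most 1. So $\sum_i\|p_i\|$ and $\sum_i\|p_i'\|$ are at most $\sqrt d$, and Lemma~\ref{cell} bounds both contributions by $C\eta_1\sqrt d$.

\emph{The last term.} Fix $c$, and fix $j$ with $f_j\neq0$. Let $g=X_j^cZ_j^{k-3-c}f_j^Tx/\|f_j\|$. We have $|D_j|^2|g|^q\preceq2|Z_j|^2|g|^q+2|X_j|^2|g|^q$. Both products on the right consist of even powers of the moduli of three linear forms, with total degree $m=(k-2)q+2\le kq$. Using \eqref{amgm} twice and then (C3) with $a=1$, we get
\[
\pE|D_j|^2|g|^q\le16H^m\le(2H^k)^q .
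\]
Apply \eqref{thresh} with $f=D_j$, $s=q$ and $\nu=2H^k\eps^{-1/q}$. As $\pE|D_j|^2=u_j^T\Gamma u_j$, this yields $|\pE D_j^2g|\le\nu(u_j^T\Gamma u_j+\eps)$. Multiply by $(c+1)\|f_j\|$ and sum over $c$ and $j$. By Cauchy--Schwarz and Lemma~\ref{cell}, the total is at most
\[
C\nu\big(\|U^T\Gamma U\|+\eps\sqrt d\big)\le C\nu\eta_1\sqrt d\le C\eta\sqrt d .\qedhere
\]
\end{proof}

Let $O$ be the orthogonal polar factor of $B=VA$. Denote their columns by $o_j$ and $b_j$, and put
\[
M_k^0=\sum_j\kappa_{kj}o_j^{\otimes k},\qquad E_k=M_k-M_k^0 .
\]

\begin{lemma}\label{white}
There are $1\le L\le C$ and $r=C\eta^2d\ge\eps^2d$ such that $\|B-O\|^2\le r$ and, for $3\le k\le k_0$:
\begin{itemize}
\item[(i)] $\|M_k(v)\|\le L$ and $\|M_k^0(v)\|\le L$ for all unit vectors $v$;
\item[(ii)] $\sum_l\|E_k(u_l^{k-1})\|^2\le r$ for every orthonormal system $(u_l)$.
\end{itemize}
\end{lemma}

\begin{proof}
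Clipping the eigenvalues is the Euclidean projection on a convex set that contains $T_2$. So $\|\widehat\Sigma-T_2\|\le C\eta\sqrt d$, and moreover $\|V\|_\op\le\Lambda$. Each singular value $\sigma$ of $B$ satisfies $|\sigma-1|\le|\sigma^2-1|$. Hence
\[
\|B-O\|\le\|BB^T-I\|=\|V(T_2-\widehat\Sigma)V\|\le C\eta\sqrt d .
\]
Part (i) follows from Lemma~\ref{key} and $|\kappa_{kj}|\le C$. For (ii), write
\[
E_k=V^{\otimes k}(\widehat T_k-T_k)+\sum_j\kappa_{kj}\big(b_j^{\otimes k}-o_j^{\otimes k}\big).
\]
For the first part use \eqref{keyeq} with the vectors $Vu_l/\Lambda$. The second part telescopes into $k$ sums, each with one factor $b_j-o_j$ and $k-1$ factors $b_j$ or $o_j$. By \eqref{bessel} and $\|B\|_\op\le\Lambda^2$, its Frobenius norm is at most $C\|B-O\|$. This suffices because the tensors $u_l^{\otimes(k-1)}$ are orthonormal.
\end{proof}

For unit vectors $v$ define $\beta(v)=\max_{3\le k\le k_0}\|E_k(v^{k-2})\|_\op$. Part (i) gives $|\beta(u)-\beta(v)|\le C\dist(u,v)$.

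\begin{lemma}\label{few}
For $\tau>0$, every orthonormal system has at most $Cr/\tau^4$ members $u$ with $\beta(u)>\tau$.
\end{lemma}

\begin{proof}
Fix $k$. Take a maximal orthonormal system $v_1,\dots,v_s$ with $\|E_k(v_l^{k-1})\|>\tau/2$ for all $l$. By Lemma~\ref{white}(ii), $s\le4r/\tau^2$. Let $\Pi$ project on the orthogonal complement of this system, and put $E'=\Pi^{\otimes k}E_k$.

By maximality, $|E'(v^k)|\le\tau/2$ for all unit $v$. A theorem of Banach (1938) states that the maximum modulus of a symmetric multilinear form over Euclidean unit vectors is attained with all arguments equal. So $\|E'(v^{k-2})\|_\op\le\tau/2$ for all unit $v$.

Projecting one mode at a time, we write $E_k-E'$ as a sum of $k$ mutually orthogonal tensors. Each has squared norm at most $\sum_l\|E_k(v_l)\|^2\le4L^2s$. For an orthonormal system $(u_l)$ we therefore have
\[
\sum_l\|(E_k-E')(u_l^{k-2})\|^2\le\|E_k-E'\|^2\le4kL^2s .
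\]
Thus at most $16kL^2s/\tau^2$ of its members have $\|E_k(u_l^{k-2})\|_\op>\tau$. Summing over $k$ proves the lemma.
\end{proof}

We now take $\rho$ sufficiently small. Constants $C$ do not depend on $\rho$, whereas constants $C_\rho$ may. Call source $j$ \emph{good} if $\beta(o_j)\le\rho^2$. By Lemma~\ref{few}, all but $C_\rho r$ sources are good. Put $\zeta_j=\max_k\|E_k(o_j^{k-1})\|$. Then $\zeta_j\le\beta(o_j)$ and $\sum_j\zeta_j^2\le k_0r$.

We use a standard perturbation bound. Let $Y$ be symmetric, let $u$ be a unit vector, and suppose that $\|Y-\lambda uu^T\|_\op\le\delta\le|\lambda|/2$ with $\lambda\ne0$. Then any leading eigenvector $v$ of $Y$, with eigenvalue $\lambda'$, satisfies
\begin{equation}\label{eig}
|\lambda'|\ge|\lambda|/2,\qquad\dist(u,v)\le3\delta/|\lambda| .
\end{equation}
This follows from $|\lambda'|\ge|\lambda|-\delta$ and $\lambda'(I-uu^T)v=(I-uu^T)(Y-\lambda uu^T)v$.

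\begin{lemma}\label{local}
There is a constant $c_1>0$, independent of $\rho$, such that for small enough $\rho$ and large enough $C_0$:
\begin{itemize}
\item[(a)] If $j$ is good, $|\kappa_{kj}|\ge\gamma/4$ and $\dist(v,o_j)\le c_1$, then the iteration in Step 2 is defined and $\dist(v^*,o_j)\le C\zeta_j+\rho^2\eps$.
\item[(b)] With probability at least $0.995$, every good $j$ other than the exception in (A3) has a candidate $v^*$ with $\dist(v^*,o_j)\le C\rho^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) After a sign change, $v=o_j+h$ with $\|h\|=\dist(v,o_j)$, and then $o_j^Th=-\|h\|^2/2$. By Lemma~\ref{white}(i), the vector $M_k(v^{k-1})$ equals $M_k(o_j^{k-1})+(k-1)M_k(o_j^{k-2})h$ up to an error of norm $C\|h\|^2$. Since $M_k^0(o_j^{k-2})=\kappa_{kj}o_jo_j^T$, we obtain
\[
\|M_k(v^{k-1})-\kappa_{kj}o_j\|\le\zeta_j+C(\rho^2+\|h\|)\|h\| .
\]
For small $c_1\le1$ and small $\rho$ this is below $\gamma/4$, so $\Phi_k(v)$ is defined. Normalizing multiplies the error by at most $8/\gamma$. After decreasing $c_1$ and $\rho$ if needed,
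\[
\dist(\Phi_k(v),o_j)\le C\zeta_j+\tfrac12\dist(v,o_j).
\]
As $\zeta_j\le\rho^2$, the iterates stay within distance $c_1$ of $\pm o_j$. Iterating the inequality gives (a).

(b) Choose $k$ with $|\kappa_{kj}|\ge\gamma$. For fixed symmetric $d\times d$ matrices $Y_s$ and independent $N(0,1)$ variables $g_s$, Theorem 4.1.1 of Tropp (2015) gives
\[
\E\Big\|\sum_sg_sY_s\Big\|_\op\le\Big(2\log(2d)\Big\|\sum_sY_s^2\Big\|_\op\Big)^{1/2}.
\]
For the matrix slices $Y_s$ of $M_k$ and unit $v$ we have $v^T(\sum_sY_s^2)v=\|M_k(v)\|^2\le L^2$. So $\E\|M_k(G)\|_\op\le L_d:=L\sqrt{2\log(2d)}$.

Write $G=g\,o_j^{\otimes(k-2)}+G'$, where $g$ is $N(0,1)$ and independent of $G'$. Jensen's inequality gives $\E\|M_k(G')\|_\op\le L_d$. Therefore the event that $\|M_k(G')\|_\op\le2L_d$ and $g\ge2L_d/\rho^2$ has probability at least $d^{-C_\rho}$. For large $C_0$, a union bound shows that with probability $0.995$ this event occurs at least once for each $j$ under consideration.

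On this event $\|M_k(G)/g-\kappa_{kj}o_jo_j^T\|_\op\le2\rho^2$, so $\dist(v,o_j)\le C\rho^2$ by \eqref{eig}. It follows that $\|M_k(v^{k-2})-\kappa_{kj}vv^T\|_\op\le C\rho^2$ and $|\lambda-\kappa_{kj}|\le C\rho^2$. By (a), also $\dist(v^*,o_j)\le C\rho^2$. For small $\rho$, all three conditions in \eqref{test} hold.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{upper}.}
Assume the events of Lemma~\ref{sample} and Lemma~\ref{local}(b), which together have probability at least $0.99$. Let $v_1^*,\dots,v_s^*$ be the kept vectors, with starting points $v_1,\dots,v_s$. By Step 3 they are linearly independent, and their mutual inner products are at most $\rho$ in modulus. Gram--Schmidt turns them into an orthonormal system $(u_l)$ with $\|u_l-v_l^*\|\le2\rho$.

\emph{Few kept vectors are false.} Call $l$ \emph{regular} if $\beta(u_l)\le\rho$. By Lemma~\ref{few}, all but $C_\rho r$ indices are regular. For regular $l$ we have $\beta(v_l)\le C\rho$. With the $k$ and $\lambda$ that belong to $v_l$, the test \eqref{test} then gives
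\[
\|M_k^0(v_l^{k-2})-\lambda v_lv_l^T\|_\op\le C\rho .
\]
The matrix $M_k^0(v_l^{k-2})$ has eigenvectors $o_j$, with eigenvalues $\kappa_{kj}(o_j^Tv_l)^{k-2}$. So by \eqref{eig} there is an index $j=j(l)$ with $\dist(v_l,o_j)\le C\rho$ and $|\kappa_{kj}|\ge\gamma/4$. Then also $\dist(v_l^*,o_j)\le C\rho$. The kept vectors are nearly orthogonal, so the indices $j(l)$ are distinct.

Let $J$ be the set of good sources among the $j(l)$. Using Lemma~\ref{local}(a) we obtain
\begin{equation}\label{matched}
s-|J|\le C_\rho r,\qquad\sum_{l:\,j(l)\in J}\dist(v_l^*,o_{j(l)})^2\le C\sum_j\zeta_j^2+2\eps^2d\le Cr .
\end{equation}

\emph{Few sources are missed.} Let $\Pi$ project on the span of the kept vectors. We have $\|\Pi o_{j(l)}\|^2\ge1-\dist(v_l^*,o_{j(l)})^2$, so \eqref{matched} implies
\[
\sum_{j\notin J}\|\Pi o_j\|^2=s-\sum_{j\in J}\|\Pi o_j\|^2\le s-|J|+Cr\le C_\rho r .
\]
Every candidate $v^*$, whether kept or not, satisfies $\|\Pi v^*\|>\rho$. By Lemma~\ref{local}(b), every good $j$ other than the exception therefore has $\|\Pi o_j\|\ge\rho/2$. At most $C_\rho r$ such sources can lie outside $J$. Adding the sources that are not good and the exception, we find
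\begin{equation}\label{missed}
d-s\le d-|J|\le C_\rho r+1 .
\end{equation}

\emph{Conclusion.} Let $Q=(v_1^*,\dots,v_s^*)$. By \eqref{matched} there is a signed permutation matrix $P$ such that the matrix $O_1$ of the first $s$ columns of $OP$ satisfies
\[
\|Q-O_1\|^2\le Cr+4(s-|J|)\le C_\rho r .
\]
The matrix $\widehat O_1$ with orthonormal columns nearest to $Q$ has $\|\widehat O_1-O_1\|\le2\|Q-O_1\|$.

If $d-s\ge2$, then \eqref{missed} gives $d-s\le2C_\rho r$, and each remaining column adds at most 4 to $\|\widehat O-OP\|^2$. If $d-s=1$, the last column $\widehat o$ of $\widehat O$ satisfies $\|O_1^T\widehat o\|\le\|\widehat O_1-O_1\|$. It is thus within $\sqrt2\,\|\widehat O_1-O_1\|$ of the last column of $OP$, after a sign change in $P$. In all cases $\|\widehat O-OP\|^2\le C_\rho r$. Finally,
\[
\widehat WA-P^T=\widehat O^T(B-O)+(\widehat O-OP)^TO .
\]
Since $\rho$ is a fixed constant, this matrix has norm at most $C\eta\sqrt d$, as claimed.

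Each semidefinite program has size $N\,d^{O(kq)}$, which is $n^{O(1)}$ by the assumption on $n$. The remaining steps take $d^C\log(e/\eps)$ operations. \qed

\subsection{Proof of Theorem~\ref{lower}}

Two distributions cannot be told apart under cellwise contamination if they have a coupling in which each coordinate rarely differs. This criterion is due to Liu et al.\ (2021). The following lemma constructs such a coupling for the ICA model. It shows that a small change in one row of the mixing matrix can be imitated by changing few cells in one column of the data.

\begin{lemma}\label{couple}
Let the sources be as in Theorem~\ref{lower}. Suppose that $\|B^{-1}\|_\op\le\Lambda$ and $\|E\|_\op\le1/(2\Lambda)$, and let $E$ have rows $E_i^T$. Then the laws of $BS$ and $(B+E)S$ have a coupling $(X,X')$ with
\[
\Pr(X_i\ne X_i')\le2\Lambda\sqrt{\mathcal I}\,\|E_i\|\qquad\text{for all }i .
\]
\end{lemma}

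\begin{proof}
Let $B^{(i)}$ take its first $i$ rows from $B+E$ and its other rows from $B$. Fix $i$, let $e_i$ be the $i$-th unit vector, and put $B_t=B^{(i-1)}+te_iE_i^T$ for $0\le t\le1$. We have $\|B_t-B\|_\op\le\|E\|_\op$, so the vector $v_t=B_t^{-1}e_i$ has norm at most $2\Lambda$.

Let $f=\prod_jf_j$. The density of $B_tS$ is $g_t(x)=f(s)/|\det B_t|$ with $s=B_t^{-1}x$. Differentiating in $t$ gives
\[
\partial_tg_t(x)=-\frac{(E_i^Ts)\,v_t^T\nabla f(s)+(E_i^Tv_t)f(s)}{|\det B_t|},
\]
and hence
\[
\int|g_1-g_0|\le\int_0^1\!\!\int\big|(E_i^Ts)\,v_t^T\nabla f(s)+(E_i^Tv_t)f(s)\big|\,ds\,dt .
\]
This inequality is immediate for smooth functions with compact support. It extends to our $f$ by truncation and mollification, because $(1+\|s\|)(f+\|\nabla f\|)$ is integrable.

The scores $\psi_j=(f_j'/f_j)(S_j)$ are independent, with mean zero and variance at most $\mathcal I$. So the inner integral equals $\E|(E_i^TS)(v_t^T\psi)+E_i^Tv_t|$, which is at most $(\sqrt{\mathcal I}+1)\|E_i\|\|v_t\|$. The total variation distance between the laws of $B^{(i-1)}S$ and $B^{(i)}S$ is therefore at most $2\Lambda\sqrt{\mathcal I}\|E_i\|$.

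These two laws have the same marginal on the coordinates other than $i$. Let those coordinates coincide, and couple the conditional laws of coordinate $i$ maximally. Then coordinate $i$ differs with probability equal to the total variation distance. Now glue the couplings for $i=1,\dots,d$ into a Markov chain. Coordinate $i$ can change only at step $i$, which proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{lower}.}
Split $J$ into $\ell$ pairs. Let $R_t$ rotate each of the corresponding coordinate planes by the angle $t$ and fix the other coordinates. Put $\theta=2\arcsin\tau$, so that $\theta\le3\tau<\pi/4$, and let $R=R_\theta$. Write $a_J$ for the maximum in \eqref{cond}.

Each $AR_t$ satisfies (A1), and each row of $AR_{t'}-AR_t$ has norm at most $|t'-t|a_J$. Divide $[0,\theta]$ into steps of length at most $1/(2\Lambda^2)$, apply Lemma~\ref{couple} to each step, and glue the couplings. This yields a coupling of $X\sim\mu+AS$ and $X'\sim\mu+ARS$ with
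\[
\Pr(X_i\ne X_i')\le2\Lambda\sqrt{\mathcal I}\,\theta a_J\le\eps/2\qquad\text{for all }i .
\]
Draw $n$ independent pairs $(x_t,x_t')$. By the Chernoff bound, with probability at least $1-de^{-\eps n/6}$ the two tables differ in at most $\eps n$ cells of every column. Under $A$, the adversary draws $(x_t')$ given $(x_t)$ and substitutes it whenever this event holds. Under $AR$, the clean data are $(x_t')$ and the adversary does nothing.

Let $\widehat W$ be the estimate computed from $(x_t')$, and consider the $d$ vectors $A^T\widehat w_l$. Under $A$, we have $\delta_j<\tau$ exactly when one of them makes an angle below $\theta/2$ with the line through $e_j$. Under $AR$, the same holds with the line through $Re_j$.

These are $d+2\ell$ distinct lines, and their mutual angles are at least $\theta$. Each of the $d$ vectors makes an angle below $\theta/2$ with at most one of them. So at least $2\ell$ lines are missed, and under at least one of the two models $\ell$ or more sources have $\delta_j\ge\tau$. One of these two events has probability at least $1/2$. Subtracting the probability that the substitution is not made completes the proof. \qed

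\end{document}
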